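\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{Computational Limits of Oracle Estimation for Markov Chains\\ with Equal Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equalities among the transition probabilities of a Markov chain can be found by testing every equality hypothesis, but there are exponentially many hypotheses. Penalized likelihood has been proposed as an efficient substitute with the same oracle properties. We show that, under a standard worst-case complexity assumption, no such substitute exists when the state space is large. Consider $N$ transitions of an $m$-state chain whose transition probabilities are of order $1/m$, take at most $K\le m$ distinct values, and have an identifiable equality pattern. The minimax squared Frobenius risk is of order $K/N$, and exhaustive testing attains it. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best risk attainable in polynomial time is $mK/N$, up to a factor $m^{o(1)}$, whenever $K$ is a positive power of $m$. This rate is attained by ignoring all equalities between different rows. For $K=m$ it is the rate of the ordinary maximum likelihood estimator. The gap persists at every polynomial sample size, and it disappears when $K=O(\sqrt{\log m})$.
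\end{abstract}

\section{Introduction}

A Markov chain on $m$ states has $m^2$ transition probabilities, and maximum likelihood estimation (MLE) estimates each of them by a relative frequency. If many of these probabilities are equal, pooling the corresponding counts gives a more accurate estimate. A proposed set of equalities can be examined by the likelihood ratio test of Anderson and Goodman \cite{AG} and Billingsley \cite{Bil}. When no set is proposed in advance, every partition of the $m^2$ transitions is a candidate.

Zhou, Gao, Chen and Shi \cite{ZGCS} replaced this search by a convex program, McALasso, which puts the adaptive lasso penalty \cite{Zou} on all differences between transition probabilities. They stated oracle properties for it, in the sense of Fan and Li \cite{FL}, with $m$ fixed and $N\to\infty$. The search is expensive, however, because $m$ can be large. This leaves a basic question open: can any efficient method do for large chains what exhaustive testing does?

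We answer this question negatively and determine the size of the loss. Suppose that the chain has at most $K$ distinct transition probabilities and that its equality pattern is identifiable. Exhaustive testing then has risk of order $K/N$. Pooling within each row separately takes polynomial time and has risk $O(mK/N)$. Our main theorem says that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator improves on the second rate by any power of $m$ when $K$ is a positive power of $m$. In the minimax sense, efficient methods can therefore use equalities within rows but not equalities between rows.

In linear models, the recovery of equal coefficients has been studied by Bondell and Reich \cite{BR}, Ke, Fan and Wu \cite{KFW}, and Stokell, Shah and Tibshirani \cite{SST}. High-dimensional guarantees typically assume a gap between distinct values. Zhu, Shen and Pan \cite{ZSP} use the distance to competing models instead, and our identifiability condition is of this kind. For an unconstrained vector of means the two conditions are equivalent up to a factor of two, and sorting finds the pattern. For a transition matrix they are very different, because the row sums are known exactly. Minimax rates for unstructured chains are given in \cite{HOP,WK}. Sanders, Prouti\`ere and Yun \cite{SPY} and Zhang and Wang \cite{ZW} exploit block and low-rank structure by efficient spectral methods. Maillard and Talebi \cite{MT} pool distributions that are permutations of one another.

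The closest earlier lower bound is that of Zhang, Wainwright and Jordan \cite{ZWJ}, who proved a gap for sparse regression under the same assumption. As they do, we place many instances of a hard problem side by side and use non-uniform advice. Their instances are carried by an ill-conditioned design matrix. For models without a design, gaps are usually derived from average-case conjectures such as planted clique \cite{BRi}. We also use Karp's digit encoding of subset sum \cite{Karp} and the isolation theorem of Valiant and Vazirani \cite{VV}. That one exact linear equation can determine many discrete unknowns is known in regression from Gamarnik and Zadik \cite{GZ}. The new ingredient is a stochastic matrix whose noisy observation specifies subset-sum problems exactly, and whose sparsest equality pattern is forced to contain their solutions.

Section 2 defines identifiability and analyzes exhaustive testing. Section 3 gives the upper and lower bounds for polynomial-time methods. Section 4 illustrates the mechanism with small examples, and Section 5 concludes. The proofs are in the Appendix.

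\section{Estimation of the Parameters of a Markov Chain}

\subsection{Estimation with Known Equalities}

We observe a trajectory $X_0,\dots,X_N$ on $M=\{1,\dots,m\}$, with a fixed initial state and transition matrix $P=(p_{ij})$. Let $n_{ij}$ be the number of transitions from $i$ to $j$, and let $n_{i\cdot}=\sum_j n_{ij}$. The MLE $\hat P$ has entries $\hat p_{ij}=n_{ij}/n_{i\cdot}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry.

The \emph{pattern} $\C(P)$ is the partition of $M\times M$ into classes of equal entries, and $K(P)$ is its number of classes. For a partition $\C$, let $V(\C)$ be the space of matrices that are constant on its classes and have zero row sums. Its dimension is at most $|\C|$. Let $U$ be the matrix with all entries $1/m$. The \emph{pooled estimator} $\hat P(\C)$ is obtained by minimizing
\[
\sum_i n_{i\cdot}\sum_j(q_{ij}-\hat p_{ij})^2\qquad\text{over } Q\in U+V(\C)
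\]
and clipping the entries to $[0,2/m]$. If some $n_{i\cdot}$ is zero, the estimators defined here return $U$. The \emph{oracle estimator} is $\hat P(\C(P))$.

\subsection{Testing All Equality Hypotheses}

A pattern can be recovered only if no equally simple pattern fits nearly the same matrix.

\begin{definition}
A stochastic matrix $P$ is \emph{$r$-identifiable} if every stochastic matrix $Q$ with $\|Q-P\|_\infty\le r$ and $K(Q)\le K(P)$ satisfies $\C(Q)=\C(P)$. The class $\mathcal P(m,K,r)$ consists of the $r$-identifiable matrices with $K(P)\le K$ and all entries in $[1/(2m),2/m]$.
\end{definition}

The bounds on the entries imply a bounded mixing time and a nearly uniform stationary distribution. Our lower bounds therefore do not depend on slow mixing or rare states.

\begin{lemma}\label{lem:id}
Let $P$ be stochastic with entries in $[1/(2m),2/m]$.
\begin{itemize}
\item[(a)] If its distinct values differ by more than $2r$, then $P$ is $r$-identifiable.
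\item[(b)] If $P$ is $r$-identifiable, then distinct values in the same row differ by more than $r$.
\item[(c)] If $P$ is not $r$-identifiable and $N\le 1/(16m^2r^2)$, there is a stochastic $Q$ with $K(Q)\le K(P)$ such that no procedure returns the correct pattern with probability at least $2/3$ under both $P$ and $Q$.
\end{itemize}
\end{lemma}

Throughout the paper we assume
\begin{equation}\label{eq:cond}
3\le K\le m,\qquad r\le\frac1{200mK},\qquad Nr^2\ge10^4\log N .
\end{equation}
The scale $1/(mK)$ is the spacing of $K$ evenly spread probabilities of order $1/m$. At the largest permitted $r$, the last condition asks for $N$ of order at least $m^2K^2\log m$. The risk of an estimator $\check P$ is
\[
\mathcal R(\check P)=\sup_{P\in\mathcal P(m,K,r)}\E_P\|\check P-P\|_F^2 .
\]

Fix a rational number $\rho$, with $O(\log N)$ bits, between $10\sqrt{\log N/N}$ and $11\sqrt{\log N/N}$. Then $r\ge9\rho$. We accept a partition if some stochastic matrix that is constant on its classes lies within $\rho$ of $\hat P$ in $\|\cdot\|_\infty$. \emph{Exhaustive testing} returns an accepted partition $\tilde\C$ with the fewest classes, together with $\tilde P=\hat P(\tilde\C)$. It uses neither $K$ nor $r$.

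\begin{theorem}\label{thm:stat}
For every $P\in\mathcal P(m,K,r)$, with probability at least $1-1/N$, we have $\tilde\C=\C(P)$ and $\tilde P$ equals the oracle estimator. Moreover,
\[
\frac{K}{256N}\le\inf_{\check P}\mathcal R(\check P)\le\mathcal R(\tilde P)\le\frac{100K}{N},
\]
where the infimum is over all estimators.
\end{theorem}

By Theorem \ref{thm:stat} and Lemma \ref{lem:id}(c), identifiability at a radius $m^{-O(1)}$ is necessary and sufficient for distinguishing a pattern from all equally simple ones with polynomially many observations.

\section{Polynomial-Time Methods}

\subsection{Objective}

Now let $K$, $r$ and $N$ be functions of $m$ that satisfy \eqref{eq:cond} for all large $m$, and suppose that
\begin{equation}\label{eq:poly}
N\le m^\alpha\quad\text{for some fixed, arbitrarily large }\alpha .
\end{equation}
A \emph{polynomial-time estimator} is a family of Boolean circuits of size $m^{O(1)}$ that map the trajectory, and possibly random bits, to a rational matrix. This includes all ordinary polynomial-time algorithms. In particular, it includes convex programs such as McLasso and McALasso \cite{ZGCS}, solved to accuracy $1/N$ and tuned over a grid of polynomial size. We ask whether such a method can achieve either conclusion of Theorem \ref{thm:stat}: the oracle risk, or recovery of the pattern.

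\subsection{Pooling Within Rows}

Sort each row of $\hat P$ and cut it wherever consecutive entries differ by more than $2\rho$. Let $\hat\C_{\rm row}$ be the resulting partition. None of its classes meets two rows.

\begin{theorem}\label{thm:row}
The estimator $\hat P(\hat\C_{\rm row})$ runs in polynomial time and has risk at most $100\,mK/N$.
\end{theorem}

\subsection{Pooling Across Rows}

Our main result is that this simple estimator is essentially optimal among efficient ones. The assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ means that Boolean satisfiability (SAT) has no circuits of polynomial size.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond} and \eqref{eq:poly}, and let $\check P$ be any polynomial-time estimator.
\begin{itemize}
\item[(a)] Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and that $K\ge m^\kappa$ for some $\kappa>0$. Then for every $\delta>0$,
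\[
\mathcal R(\check P)\ge m^{-\delta}\,\frac{mK}{N}\qquad\text{for infinitely many } m .
\]
\item[(b)] Suppose that, for some $\epsilon>0$ and infinitely many $v$, SAT on inputs of length $v$ has no circuit of size $2^{v^\epsilon}$. Then there is a constant $L=L(\epsilon)$ such that, if $K\ge(\log m)^L$,
\[
\mathcal R(\check P)\ge(\log m)^{-L}\,\frac{mK}{N}\qquad\text{for infinitely many } m .
\]
\end{itemize}
\end{theorem}

For the recovery of the pattern, a weaker assumption suffices. Here $\mathrm{NP}\ne\mathrm{RP}$ means that SAT has no randomized polynomial-time algorithm.

\begin{theorem}\label{thm:select}
Assume \eqref{eq:cond} and \eqref{eq:poly}, with $K\ge m^\kappa$ for some $\kappa>0$ and with $K,r,N$ computable in time $m^{O(1)}$. If $\mathrm{NP}\neq\mathrm{RP}$, no randomized polynomial-time algorithm returns $\C(P)$ with probability at least $2/3$ for all $P\in\mathcal P(m,K,r)$ and all large $m$.
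\end{theorem}

For example, let $r=1/(200mK)$. Exhaustive testing needs $O(m^2K^2\log m)$ observations, whereas no polynomial number of observations suffices for an efficient method.

\begin{remark}
For each $m$, the matrices used in the proof of Theorem \ref{thm:main} all have the same set of values. The lower bound therefore holds even if this set is known exactly. Their patterns leave only one free parameter, so exhaustive testing has risk $O(1/N)$ on them. When $K=m$, the gap on this family is a factor $m^{2-o(1)}$.
\end{remark}

\begin{remark}
Some complexity assumption is unavoidable. Acceptance of a partition is decided by a linear program, so exhaustive testing runs in polynomial time if $\mathrm P=\mathrm{NP}$.
\end{remark}

Both proofs use the following result of Valiant and Vazirani \cite{VV}.

\begin{lemma}\label{lem:vv}
There is a randomized polynomial-time map from Boolean formulas $\psi$ of length $v$ to formulas $\phi$ with two properties. If $\psi$ is unsatisfiable, so is $\phi$. If $\psi$ is satisfiable, then $\phi$ has exactly one satisfying assignment with probability at least $v^{-O(1)}$.
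\end{lemma}

\subsection{Chains with Few Distinct Values}

The lower bounds require $K$ to grow with $m$, and this requirement cannot be removed.

\begin{theorem}\label{thm:fpt}
An algorithm with running time $2^{O(K^2)}N^{O(1)}$ returns $\C(P)$ with probability at least $1-1/N$ for every $P\in\mathcal P(m,K,r)$. The resulting pooled estimator has risk at most $100K/N$.
\end{theorem}

\section{Numerical Illustration}

The proofs rest on two effects of the row sums, and both can be checked by hand.

First, row sums can show that two close values are different. Consider the rows
\[
(0.30,\ 0.30,\ 0.30,\ 0.10),\qquad(0.31,\ 0.31,\ 0.31,\ 0.07),
\]
with each entry known to within $0.01$. Taken one at a time, the six large entries are compatible with a common value. A common value would, however, force the two last entries to be equal, which is impossible at this accuracy. Repeating such an amplification can certify a difference far below the noise level.

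Second, a row sum can decide which of two close values an entry takes. Suppose that the first three entries of a row belong to
\[
\{0.100,\,0.104\},\qquad\{0.200,\,0.205\},\qquad\{0.300,\,0.307\},
\]
and that the fourth is $0.389$. The only possible row is $(0.104,0.200,0.307,0.389)$, because $4+7$ is the only subset sum of $\{4,5,7\}$ equal to $11$. No further data are needed, but a subset-sum problem must be solved. Table \ref{tab} summarizes the resulting rates.

\begin{table}[h]
\centering
\caption{Minimax squared Frobenius risk on $\mathcal P(m,K,r)$. The last two rows of the last column assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and are meant in the sense of Theorem \ref{thm:main}.}\label{tab}
\begin{tabular}{lcc}
\toprule
Number of values & All estimators & Polynomial time\\
\midrule
$K=O(\sqrt{\log m})$ & $K/N$ & $K/N$\\
$K=m^\kappa$, $0<\kappa<1$ & $K/N$ & $m^{1-o(1)}K/N$\\
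$K=m$ & $m/N$ & $m^{2-o(1)}/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Exhaustive testing has the oracle property whenever the equality pattern is identifiable. Under a standard complexity assumption, every efficient method loses essentially a factor equal to the number of states. A high-dimensional oracle theorem for a penalized likelihood method therefore needs an additional condition, such as a gap between all distinct values, even though the statistical problem does not need one.

The result concerns the worst case and does not rule out good performance on well-separated chains. Under the assumption of Theorem \ref{thm:main}(b), the gap opens somewhere between $K=\sqrt{\log m}$ and a larger power of $\log m$. The exact exponent remains open.

\appendix
\section{Appendix}

Write $\mathbb P_P$ for the law of the trajectory. The chain rule, the bound of Kullback--Leibler divergence by chi-square divergence, and Pinsker's inequality give
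\begin{equation}\label{eq:tv}
2\,\mathrm{TV}(\mathbb P_P,\mathbb P_Q)^2\le\sum_i\E_P[n_{i\cdot}]\sum_j\frac{(p_{ij}-q_{ij})^2}{q_{ij}} .
\end{equation}
If all entries of $P$ are at most $2/m$ and $N\ge m$, then $\E_P[n_{i\cdot}]\le1+2N/m\le3N/m$.

\subsection{Identifiability and the Upper Bounds}

\noindent\textbf{Proof of Lemma \ref{lem:id}.}
(a) If $\|Q-P\|_\infty\le r$, entries that differ in $P$ also differ in $Q$. Thus $\C(Q)$ refines $\C(P)$, and $K(Q)\le K(P)$ forces equality.

(b) Suppose that $0<|p_{ij}-p_{ik}|\le r$. If both values occur only once in $P$, replace both by their average. Otherwise, exchange the two entries. In either case the new matrix is stochastic, lies within $r$ of $P$, has no more distinct values, and has a different pattern.

(c) Let $Q$ violate the definition. By \eqref{eq:tv} with $P$ and $Q$ exchanged, $2\,\mathrm{TV}^2\le2Nm^2r^2\le1/8$, so $\mathrm{TV}\le1/4$. Success with probability $2/3$ under both laws would require $\mathrm{TV}\ge1/3$. \qed

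\begin{lemma}\label{lem:conc}
Assume \eqref{eq:cond}, let the entries of $P$ lie in $[1/(2m),2/m]$, and put
\[
\Omega=\Big\{\min_i n_{i\cdot}\ge\frac N{4m},\ \ \|\hat P-P\|_\infty\le\rho\Big\}.
\]
Then $\mathbb P_P(\Omega^c)\le1/N$. If $P$ is constant on the classes of a fixed partition $\C$, and a random partition $\hat\C$ equals $\C$ on $\Omega$, then
\[
\E_P\|\hat P(\hat\C)-P\|_F^2\le\frac{96\dim V(\C)+4}{N}.
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:cond} gives $N\ge10^8m^2\log N$ and $\rho\le1/m$. Each $n_{i\cdot}$ stochastically dominates a $\mathrm{Bin}(N-1,1/(2m))$ variable. By the Chernoff bound it is below $N/(4m)$ with probability at most $N^{-3}$.

Generate the chain from independent i.i.d.\ lists of successors, one list for each state. Then $\hat p_{ij}$ is the frequency of $j$ among the first $n_{i\cdot}$ terms of list $i$. For fixed $n\ge N/(4m)$, Bernstein's inequality shows that the frequency among the first $n$ terms differs from $p_{ij}$ by more than $\rho$ with probability at most
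\[
2e^{-nm\rho^2/5}\le2e^{-N\rho^2/20}\le2N^{-5}.
\]
A union bound over $i$, $j$ and $n\le N$ proves the first claim.

Let $W_{ij}=n_{ij}-n_{i\cdot}p_{ij}$. For a matrix $Z$ with $\|Z\|_F=1$, the inner product $\langle W,Z\rangle$ is a sum of martingale differences. Hence
\[
\E\langle W,Z\rangle^2\le\sum_i\E[n_{i\cdot}]\sum_jp_{ij}Z_{ij}^2\le\frac{6N}{m^2}.
\]
If $\Pi$ is the orthogonal projection onto $V(\C)$, it follows that $\E\|\Pi W\|_F^2\le6N\dim V(\C)/m^2$.

On $\Omega$, let $\Delta\in V(\C)$ be the error of $\hat P(\C)$ before clipping. The normal equations give
\[
\frac N{4m}\|\Delta\|_F^2\le\sum_in_{i\cdot}\sum_j\Delta_{ij}^2=\langle W,\Delta\rangle\le\|\Pi W\|_F\|\Delta\|_F .
\]
Clipping does not increase the error, so $\Omega$ contributes at most $96\dim V(\C)/N$ to the risk. Off $\Omega$ the squared error is at most $4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:stat}.}
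On $\Omega$ the partition $\C(P)$ is accepted, so $|\tilde\C|\le K(P)$. A matrix $Q$ witnessing the acceptance of $\tilde\C$ has $K(Q)\le K(P)$ and $\|Q-P\|_\infty\le2\rho\le r$. Hence $\C(Q)=\C(P)$. The partition $\tilde\C$ refines this partition and has no more classes, so $\tilde\C=\C(P)$. Lemma \ref{lem:conc} now gives the probability bound and the upper bound on the risk.

For the lower bound, put $k=\lfloor(K-1)/2\rfloor\ge K/4$, $s=\lfloor m/(2k)\rfloor$ and $t=(8Nms)^{-1/2}\le r$. For $\omega\in\{0,1\}^k$, let all rows of $P_\omega$ be the same vector. For each $j\le k$, this vector has $s$ entries, in fixed positions, at each of the two values
\[
\frac1m\pm\Big(\frac j{2mK}+\omega_jt\Big).
\]
Its remaining entries are $1/m$. By Lemma \ref{lem:id}(a), $P_\omega\in\mathcal P(m,K,r)$.

Changing one coordinate of $\omega$ moves the matrix by $2mst^2=1/(4N)$ in squared norm. By \eqref{eq:tv}, it moves the law by at most $1/2$ in total variation. Different coordinates affect disjoint entries. Given an estimate, guess $\omega_j$ by the nearer of the two alternatives on these entries. Under the uniform prior the guess is wrong with probability at least $1/4$, and a wrong guess costs at least $1/(16N)$. Summing over $j$, as in Assouad's lemma, gives risk at least $k/(64N)\ge K/(256N)$. \qed

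\medskip
\noindent\textbf{Proof of Theorem \ref{thm:row}.}
On $\Omega$, estimates of equal entries differ by at most $2\rho$. By Lemma \ref{lem:id}(b), estimates of unequal entries in the same row are correctly ordered and differ by more than $r-2\rho>2\rho$. Thus the classes of $\hat\C_{\rm row}$ are exactly the nonempty intersections of the true classes with the rows. There are at most $mK$ of them, and Lemma \ref{lem:conc} applies. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fpt}.}
We describe the algorithm on $\Omega$. Off $\Omega$, it is stopped if it exceeds the time bound. Compute the ordered classes of each row as above. Let $\Theta$ be the set of points of $\rho\mathbb Z$ within $2\rho$ of an entry of $\hat P$. Each such point is within $3\rho$ of a true value, so $|\Theta|\le7K$. Each true value is within $\rho$ of a point of $\Theta$.

For $k=1,2,\dots,K$ and each $\theta^0\in\Theta^k$, proceed as follows. An \emph{assignment} for a row is a strictly increasing map $f$ from its classes to $\{1,\dots,k\}$ such that the estimates in each class $S$ are within $2\rho$ of $\theta^0_{f(S)}$. A row has at most $2^k$ assignments, and each gives an equation
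\[
\sum_S|S|\,\theta_{f(S)}=1 .
\]
We look for $\theta\ge0$ with $\|\theta-\theta^0\|_\infty\le\rho$ that satisfies at least one equation from every row.

To find it, maintain an affine subspace $\Lambda$, initially $\mathbb R^k$. If every row has an equation that holds on all of $\Lambda$, use a linear program to decide whether $\Lambda$ meets the required box. Otherwise choose a row with no such equation, and branch by intersecting $\Lambda$ with each of its equations. Every branch lowers the dimension or makes $\Lambda$ empty, and every solution survives in some branch. The search tree has $2^{O(k^2)}$ nodes.

A solution exists for $k=K(P)$ and a suitable $\theta^0$, namely the vector of sorted true values. The first solution found therefore defines a stochastic matrix $Q$ with $K(Q)\le K(P)$ and $\|Q-P\|_\infty\le4\rho\le r$. We return $\C(Q)$, which equals $\C(P)$. Lemma \ref{lem:conc} gives the risk bound. \qed

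\subsection{Construction of the Hard Chains}

We first write satisfiability as a linear system in which only the right side depends on the formula.

\begin{lemma}\label{lem:enc}
Given $u$, one can construct in time $u^{O(1)}$ an even number $\ell\ge u$ and an $\ell\times\ell$ nonnegative integer matrix $A$, with row sums at most $5$, having the following property. Each formula $\phi$ of length $u$ determines in polynomial time a vector $b(\phi)\in\{0,1,2,3\}^\ell$. The solutions $x\in\{0,1\}^\ell$ of $Ax=b(\phi)$ correspond bijectively, by restriction to some of the coordinates, to the satisfying assignments of $\phi$. Every solution has exactly $\ell/2$ ones.
\end{lemma}

\begin{proof}
Take a polynomial-size NAND circuit that reads $\phi$ and a string of $u$ bits, and accepts exactly when the string is a satisfying assignment followed by zeros. Introduce a binary variable for every input and gate. For a gate $z=\mathrm{NAND}(x,y)$, add a binary variable $z'$ and the equation $x+y+2z+z'=3$. This equation forces the correct $z$ and determines $z'$. Add equations fixing the bits of $\phi$ and setting the output to $1$. Finally, give each variable $x$ a complement $\bar x$ with $x+\bar x=1$. There are no more equations than variables, so zero rows can be added to make the matrix square.
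\end{proof}

Let $m$ be even. Choose integers $B,T\ge1$, put $n=B\ell$, and assume
\begin{equation}\label{eq:size}
1000\,nT\le K\le m .
\end{equation}
Let $\bar A$ be the $n\times n$ block diagonal matrix with $B$ copies of $A$. For $h=1,\dots,n$ define
\[
w_h=2^{-3}+\sum_{c=1}^n\bar A_{ch}2^{-3c-4}\in\Big[\frac18,\frac3{16}\Big],\qquad\eta_h=2^{-T}w_h .
\]
For $x\in\{0,1\}^n$ we have
\begin{equation}\label{eq:digits}
8\sum_hw_hx_h=\sum_hx_h+\frac12\sum_{c=1}^n(\bar Ax)_c\,8^{-c}.
\end{equation}
The last term is less than $1$, and each $(\bar Ax)_c$ is a base-8 digit. Hence the single number $\sum_h\eta_hx_h$ determines the vector $\bar Ax$.

We now build an $m\times m$ matrix $D$ with zero row sums.

\medskip
\noindent\emph{Registers.} A register is an index to which a number in $[0,3/16]$, its \emph{content}, is attached. There are three kinds:
\begin{itemize}
\item \emph{hidden registers} $h=1,\dots,n$, each with two possible contents, $0$ (low) and $\eta_h$ (high);
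\item \emph{doubling registers} $(h,\sigma,s)$, for $h\le n$, $\sigma\in\{1,2\}$ and $0\le s\le T$, with content $2^s\eta_h$;
\item \emph{power registers}, one with content $2^{-j}$ for each $3\le j\le T+3n+4$.
\end{itemize}
Number them $g=1,\dots,J$, with the hidden registers first. Then $J=2nT+6n+T+2\le11nT$.

\medskip
\noindent\emph{Labels.} Put $R=10J+9\le119nT$. Each entry of $D$ has a label in $\{\pm1,\dots,\pm R\}$. A positive label $k$ that is not divisible by $10$ is called \emph{exact} and has value $k$. The label $10g$ has value $10g$ plus the content of register $g$. The label $-k$ has the negative of the value of $k$.

The labels $10h$ with $h\le n$ are called \emph{hidden}. They are used only with the positive sign, and each of their occurrences is declared low or high. There are $2R-n$ signed labels in all.

We describe a row by a formal sum. A term $\pm[k]$ stands for one entry with label $\pm k$, integer coefficients mean repetition, and terms are never cancelled. For a register $g$, the four terms
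\[
E_g=[10g]-[10g+1]-[10g+2]+[10g+3]
\]
add up to its content. Write $G_{h,\sigma,s}$ for this expression when $g$ is a doubling register, and $F_j$ when $g$ is the power register with content $2^{-j}$. For a hidden register we use two expressions that share only the hidden label:
\[
H_{h,1}=E_h,\qquad H_{h,2}=[10h]-[10h+4]-[10h+5]+[10h+9].
\]

\noindent\emph{Rows.} Each sum below has an even number of terms. If it has fewer than $m$, it is padded with pairs $[k]-[k]$, where $k$ is the smallest exact label that occurs in it with either sign. The first rows of $D$ are:
\begin{itemize}
\item[(R1)] $\frac m2[k]-\frac m2[k]$, for each positive label $k$ that is not hidden;
\item[(R2)] $2([k]-[k-j]-[j])$, for each exact $k\ge2$, where $j=2$ if $k\equiv1\pmod{10}$ and $j=1$ otherwise;
\item[(R3)] $8F_3-[2]+[1]$, and $2F_{j+1}-F_j$ for $3\le j<T+3n+4$;
\item[(R4)] for each $h$ and $\sigma$, the row $H_{h,\sigma}$ with its hidden entry low, the row $H_{h,\sigma}-G_{h,\sigma,0}$ with its hidden entry high, and the rows $2G_{h,\sigma,s}-G_{h,\sigma,s+1}$ for $0\le s<T$;
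\item[(R5)] $G_{h,\sigma,T}-F_3-\sum_c\bar A_{ch}F_{3c+4}$, for each $h$ and $\sigma$.
\end{itemize}
There are at most $2R+14nT\le m/2$ such rows.

All remaining rows are \emph{data rows}. A data row has $B$ \emph{slots}, and each slot is filled with a formula of length $u$ that has exactly one satisfying assignment. For a given data row, let $b\in\{0,1,2,3\}^n$ and $x\in\{0,1\}^n$ be the concatenated right sides and solutions from Lemma \ref{lem:enc}. The row is
\begin{itemize}
\item[(R6)] $\sum_hH_{h,1}-\frac n2F_{T+3}-\sum_cb_cF_{T+3c+4}$, where the entry with label $10h$ is placed in column $h$ and is high exactly when $x_h=1$.
\end{itemize}
Before padding, each sum in (R2)--(R6) has at most $34n\le m$ terms. Every row sums to zero; for (R6) this follows from \eqref{eq:digits}. Also $\|D\|_\infty\le R\le K$. Finally, set
\begin{equation}\label{eq:P}
P=U+\gamma D,\qquad\gamma=\frac1{2mK}.
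\end{equation}
This matrix is stochastic and has entries in $[1/(2m),3/(2m)]$. Every signed label occurs, and each hidden label takes both of its values in (R4). Hence $K(P)=2R\le K$.

\begin{lemma}\label{lem:rigid}
Let $D'$ have zero row sums and at most $2R$ distinct entries, and suppose that $\|D'-D\|_\infty\le1/100$. Then $D'=\lambda D$ for some $\lambda>0$. Consequently, for every filling of the slots, $P\in\mathcal P(m,K,r)$ and $\dim V(\C(P))=1$.
\end{lemma}

\begin{proof}
Give each entry of $D'$ the label of the corresponding entry of $D$. It lies within $3/16+1/100<1/2$ of that label, so entries with different labels are unequal. Define the \emph{excess} of a signed label as the number of values it takes in $D'$, minus one. The total excess is at most $2R-(2R-n)=n$.

\emph{Step 1: locating the excess.} Let $\Gamma_{h,\sigma}$ consist of both signs of the three exact labels in $H_{h,\sigma}$ and of all labels in $G_{h,\sigma,0},\dots,G_{h,\sigma,T}$. These $2n$ sets are pairwise disjoint and contain no hidden label.

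Suppose that $10h$ and all labels in $\Gamma_{h,\sigma}$ have excess zero. By (R1), opposite labels in $\Gamma_{h,\sigma}$ have opposite values in $D'$. The padding of the rows (R4) for this pair $(h,\sigma)$ therefore sums to zero. Evaluated in $D'$, these rows give in turn
\[
H_{h,\sigma}=0,\qquad G_{h,\sigma,0}=0,\qquad\dots,\qquad G_{h,\sigma,T}=0 .
\]
But $G_{h,\sigma,T}$ has four terms and equals $w_h\ge1/8$ in $D$. In $D'$ it is at least $1/8-4/100>0$, a contradiction.

It follows that, for each $h$, either $10h$ has positive excess, or both $\Gamma_{h,1}$ and $\Gamma_{h,2}$ contain a label of positive excess. The first case contributes at least one to the total excess, and the second at least two. The total is at most $n$. Hence every hidden label takes exactly two values in $D'$, and every other label takes exactly one.

\emph{Step 2: determining the values.} By (R1), opposite labels have opposite values, so all padding sums to zero. Let $\lambda\in[0.99,1.01]$ be the value of label $1$. Induction in (R2) shows that each exact label $k$ has value $\lambda k$.

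By (R3), each $F_j$ has value $\lambda2^{-j}$. By (R5) and the doubling rows of (R4), each $G_{h,\sigma,s}$ has value $\lambda2^s\eta_h$. Thus every entry that is not hidden is $\lambda$ times its value in $D$.

The first two rows of (R4) each contain a single hidden entry. These entries must equal $10h\lambda$ and $(10h+\eta_h)\lambda$, respectively. They are distinct, so they are the two values of the label $10h$.

\emph{Step 3: determining the data rows.} The hidden entries of a data row of $D'$ now have the form $(10h+\eta_hx'_h)\lambda$ with $x'\in\{0,1\}^n$. The row sum gives $\sum_h\eta_hx'_h=\sum_h\eta_hx_h$. By \eqref{eq:digits}, $\bar Ax'=\bar Ax=b$. Each slot has a unique solution, so $x'=x$. This proves that $D'=\lambda D$.

Since $r\le\gamma/100$, applying the result to $D'=(Q-U)/\gamma$ shows that $P$ is $r$-identifiable. Applying it to small perturbations of $D$ within $V(\C(P))$ shows that this space is spanned by $D$.
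\end{proof}

\noindent\emph{Blurring.} The matrix $P$ depends on the satisfying assignments, so a reduction cannot write it down. To \emph{blur} a slot, replace the contents $\eta_hx_h$ of its $\ell$ hidden entries by their average. By \eqref{eq:digits}, this average is
\begin{equation}\label{eq:blur}
\frac{2^{-T}}\ell\Big(\frac\ell{16}+\sum_{c\text{ in the slot}}b_c2^{-3c-4}\Big),
\end{equation}
which can be computed from the formula without solving it. Blurring preserves the row sums and keeps all entries in $[1/(2m),3/(2m)]$. With $\tau=\gamma2^{-T}$, it changes $\ell$ entries of $P$ by at most $3\tau/16$ each.

\subsection{The Computational Lower Bounds}

For inputs of length $v$, pad the encodings of the formulas produced in Lemma \ref{lem:vv} to a common length $u\ge v$, without adding variables. Let $\ell=\ell(v)$ be given by Lemma \ref{lem:enc}. There is an absolute constant $d$ such that $\ell\le v^d$ for all large $v$.

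\begin{lemma}\label{lem:red}
Assume \eqref{eq:cond}, with $m$ even and $K\ge1000\,\ell\log_2N$. Suppose that an estimator $\check P$ is computed by a randomized circuit of size $S$ and satisfies
\begin{equation}\label{eq:good}
\mathcal R(\check P)\le\frac{10^{-8}\,mK}{N\ell^2\log_2N}.
\end{equation}
Then SAT on inputs of length $v$ has a deterministic circuit of size $(SN)^{O(1)}$.
\end{lemma}

\begin{proof}
Choose the integer $T$ so that
\[
\frac1{2\sqrt{N\ell}}<\tau=\gamma2^{-T}\le\frac1{\sqrt{N\ell}} .
\]
Since $100r\le\gamma\le1/2$ and $\ell\le N$, condition \eqref{eq:cond} gives $1\le T\le\log_2N$. Put $B=\lfloor K/(1000\,\ell\log_2N)\rfloor$. Then \eqref{eq:size} holds and $B\ge K/(2000\,\ell\log_2N)$.

\emph{Step 1: an accurate estimate solves most slots.} Fix any filling of the slots. By Lemma \ref{lem:rigid}, the bound \eqref{eq:good} applies to the matrix \eqref{eq:P}. Decode each slot by rounding the estimates of its hidden entries to the nearer of their two possible values.

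These two values differ by $\tau w_h\ge\tau/8$. A wrongly decoded slot therefore contributes at least $(\tau/16)^2>1/(1024N\ell)$ to the squared error. There are at least $mB/2$ slots, so the expected fraction of wrongly decoded slots is at most
\[
\frac{2048\,N\ell\,\mathcal R(\check P)}{mB}\le2048\cdot2000\cdot10^{-8}<\frac13 .
\]

\emph{Step 2: one slot can be simulated without its solution.} Let $\mathcal F$ be any nonempty set of uniquely satisfiable formulas of length $u$. Fill the slots independently and uniformly from $\mathcal F$. By averaging, we can choose one slot and fix the formulas in all other slots so that the chosen slot is decoded correctly with probability at least $2/3$. This probability is over its uniformly distributed formula $\phi\in\mathcal F$, the trajectory, and the random bits of the estimator.

Let $P_\phi$ be the resulting matrix, and let $Q_\phi$ be obtained by blurring the chosen slot. The two matrices differ in one row only. By \eqref{eq:tv},
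\[
2\,\mathrm{TV}(\mathbb P_{P_\phi},\mathbb P_{Q_\phi})^2\le\frac{3N}m\cdot\ell\Big(\frac{3\tau}{16}\Big)^2\cdot2m\le\frac{54}{256},
\]
so the total variation distance is less than $1/3$. If the estimator is run on a trajectory from $Q_\phi$, rounding therefore gives the satisfying assignment of $\phi$ with probability at least $1/3$.

Build the formulas and solutions of the other slots into a circuit. The circuit can then compute $Q_\phi$ from $\phi$, and the entries of $Q_\phi$ are rationals with $O(m)$ bits. With $N^{O(1)}$ gates it can sample the trajectory to within $1/12$ in total variation. The overall success probability is at least $1/4$. Fixing the random bits suitably gives a deterministic circuit of size $(SN)^{O(1)}$ that solves at least a quarter of the formulas in $\mathcal F$.

\emph{Step 3: covering all formulas.} Start with the set of all uniquely satisfiable formulas of length $u$, and apply Step 2 repeatedly to those not yet solved. Since $2^u(3/4)^{3u}<1$, at most $3u$ circuits are needed. Run all of them, and accept if one of their outputs satisfies the input formula. This circuit accepts every uniquely satisfiable formula and no unsatisfiable formula.

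Finally, apply Lemma \ref{lem:vv} independently $v^{O(1)}$ times, so that each satisfiable input fails to produce a uniquely satisfiable formula with probability less than $2^{-v}$. By a union bound, as in Adleman \cite{Adl}, one choice of the random bits works for all inputs of length $v$. Fixing that choice gives the required circuit.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
(a) Suppose that $\mathcal R(\check P)<m^{1-\delta}K/N$ for all large $m$. Fix an integer $a>\max(2d/\delta,\,d/\kappa)$, and for a given $v$ take $m=2v^a$. By \eqref{eq:poly}, $\log_2N=O(\log v)$. For all large $v$ we then have
\[
1000\,\ell\log_2N\le m^\kappa\le K,\qquad10^8\ell^2\log_2N\le m^\delta .
\]
Lemma \ref{lem:red} gives circuits for SAT of size $m^{O(1)}=v^{O(1)}$, contrary to the assumption.

(b) Put $L=4d/\epsilon+2$, and suppose that the stated bound fails for all large $m$. For a given $v$ take $m=2^{\lceil v^{\epsilon/2}\rceil}$. Then $\ell^2\log_2N=O((\log m)^{L-1})$, so Lemma \ref{lem:red} applies for all large $v$. It gives circuits of size $m^{O(1)}=2^{O(v^{\epsilon/2})}$, which is eventually less than $2^{v^\epsilon}$. This is again a contradiction. \qed

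\medskip
\noindent\textbf{Proof of Theorem \ref{thm:select}.}
Suppose that such an algorithm exists. Given a formula of length $v$, produce $\phi$ by Lemma \ref{lem:vv}. Take $m=2v^a$ with a fixed integer $a>d/\kappa$, and put $B=1$ and $T=\lceil\log_2N\rceil$. Then \eqref{eq:size} holds for large $v$.

Put $\phi$ in every slot and blur all slots. Formula \eqref{eq:blur} defines a stochastic matrix $Q$ whether or not $\phi$ is satisfiable, and $Q$ is computable in polynomial time. Sample a trajectory from $Q$, to within $1/12$ in total variation, and run the algorithm on it. Set $x_h=1$ exactly when the returned pattern puts entry $h$ of the first data row in the same class as the high entry of (R4) for the pair $(h,1)$. Accept if the resulting assignment satisfies $\phi$.

An unsatisfiable formula is never accepted. If $\phi$ is uniquely satisfiable, the unblurred matrix $P$ belongs to $\mathcal P(m,K,r)$ by Lemma \ref{lem:rigid}. Since $\tau\le1/(2mKN)$ and $\ell\le K$, inequality \eqref{eq:tv} gives
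\[
2\,\mathrm{TV}(\mathbb P_P,\mathbb P_Q)^2\le2Nm\ell\tau^2\le\frac1N .
\]
For large $v$, the algorithm therefore returns $\C(P)$ with probability at least $1/2$, and in that case we accept. Repeating the whole procedure $v^{O(1)}$ times gives a randomized polynomial-time algorithm for SAT with one-sided error. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
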